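# Incremental Dual Decomposition for Survivable Network Design with Bounded Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Survivable network design asks for a cheapest subgraph with prescribed numbers of disjoint paths between terminal pairs. Its complexity has remained open when the total requirement $R$ is a constant, even for one root and two sinks with requirements one and two. Outside special cases, only constant-factor approximations were known. We treat the problem as an $\ell_0$-penalized flow problem and show that a dual solution locates a fixed share of the optimal cost on cuts that the optimum crosses only a few times. Applying this incrementally gives a deterministic $(1+\varepsilon)$-approximation in time $n^{O(R^5\log^2(R/\varepsilon))}$. Hence there is a polynomial-time approximation scheme for every fixed $R$, and an exact quasi-polynomial algorithm for polynomially bounded integer costs. The results cover directed and undirected graphs, edge and vertex connectivity, and arbitrary nondecreasing capacity costs.

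## 1 Introduction

A network survives failures if its terminals are joined by several disjoint paths. Let $G=(V,E)$ be a directed multigraph with commodities $(s_i,t_i,r_i)$, $1\le i\le k$, where $s_i\ne t_i$ and $r_i$ is a positive integer. We consider the generalized network design problem

$$
\begin{aligned}
&\min_{f=(f^1,\dots,f^k)}\; P(f)=\sum_{e\in E}\varphi_e\Big(\max_i f^i_e\Big),\\
&\text{where}\quad \partial f^i=r_i(\mathbf 1_{t_i}-\mathbf 1_{s_i}),\qquad f^i_e\in\{0,1,\dots,u^i_e\}.
\end{aligned}
\tag{1}
$$

Here $\partial f^i(v)$ is inflow minus outflow at $v$, and $R=\sum_i r_i$ is the total requirement. Arc $e$ has a capacity $u_e\in\{1,\dots,R\}$, and $u_e^i=\min\{u_e,r_i\}$. Its cost $\varphi_e:\{0,\dots,u_e\}\to\mathbb Z_{\ge0}$ is any nondecreasing function with $\varphi_e(0)=0$. Purchased capacity is available to each commodity separately. With unit capacities, $P$ is a weighted $\ell_0$ norm and (1) is the *survivable network design problem* (SNDP).

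For undirected edge connectivity, Jain [12] gave a 2-approximation. Much more is known when there are few terminals and all requirements equal one. Steiner trees can then be found in polynomial time [8], and Feldman and Ruhl [9] extended this to any fixed number of pairs in a digraph.

Higher requirements have resisted these methods. Cheriyan, Laekhanukit, Naves and Vetta [5] solved the rooted problem for fixed $R$ in acyclic digraphs. They also proved that one root and two sinks give an APX-hard problem when $R$ is unbounded. In general digraphs, the complexity has been open already for one root and two sinks with requirements one and two; see [1, 5]. Buying a cheapest solution for each commodity gives ratio $k$, which is 2 in that case.

For undirected graphs, Feldmann, Mukherjee and van Leeuwen [10] studied several parameters, and obtained tractability in $R$ when the treewidth is also bounded. Bansal, Cheriyan, Grout and Ibrahimpur [2], building on [3], treated 2-connected subgraphs containing a fixed number of terminals. They gave a randomized exact algorithm for unit costs and a randomized approximation scheme for general costs. To our knowledge, no approximation scheme and no quasi-polynomial exact algorithm was known for general fixed $R$, in either directed or undirected graphs.

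Our approach resembles the method of Ren and Qian [14] for best subset selection, which builds on gap screening [11]. They dualize the linear coupling in an $\ell_0$ problem, so that each coordinate is governed by a hard threshold. They then use the duality gap to learn about the optimal support, treat a small batch of coordinates, and recompute the dual variable. We write our dual in the same thresholded form. **Our contributions** are as follows. (1) We prove that one dual solution places a $1/(2R)$ share of the optimal cost on cuts that are crossed upward only $O(R^3)$ times. (2) We turn this into a deterministic polynomial-time approximation scheme (PTAS) for every fixed $R$. (3) We show that the process can be run for logarithmically many rounds. This solves instances with polynomially bounded costs exactly in quasi-polynomial time.

Section 2 develops the dual form and the support estimate. Section 3 describes the algorithm, and Section 4 states its guarantees. Applications follow in Section 5, and Sections 6 and 7 discuss related methods and conclude. The proofs are in the appendices.

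**Notation.** We put $n=|V|+|E|+R$ and write $|I|$ for the encoding length of the instance. We assume that (1) is feasible and denote its value by $\mathrm{OPT}$. A *routing on* $A\subseteq E$ is an integer tuple $f$ with $0\le f^i_e\le u^i_e$ that vanishes outside $A$. It need not conserve flow. Its *boundary* is $\partial f=(\partial f^1,\dots,\partial f^k)$. We write $f_e=(f^1_e,\dots,f^k_e)$, and $\|\cdot\|_1$ sums the absolute values of all entries.

## 2 Properties of Generalized Network Design

For the analysis, fix an optimal solution $\bar f$. Deleting flow cycles does not increase the cost, so we may assume that each $\bar f^i$ is a sum of $r_i$ simple $s_i$–$t_i$ paths. We fix these $R$ *optimal paths*. In particular, $\|\bar f_e\|_1\le R$ for every arc.

For $A\subseteq E$, let $\bar f_A$ be the restriction of $\bar f$ to $A$, and let $\bar P(A)=P(\bar f_A)$. A *run in $A$* is a maximal nonempty sequence of consecutive arcs of an optimal path that all lie in $A$. Let $\sigma(A)$ be the number of runs in $A$, summed over the $R$ paths. Each run has two ends, so

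$$
\|\partial\bar f_A\|_1\le 2\sigma(A). \tag{2}
$$

### 2.1 Dual Problem

A *sub-problem* $(A,i,Z)$ consists of an arc set $A\subseteq E$, a commodity $i$, and a multiset $Z$ of new arcs on $V$. The arcs of $Z$ are called *free*; they have $u^i_e=1$ and $\varphi_e\equiv0$. The task is to send an integer flow $g$ of value $r_i$ from $s_i$ to $t_i$ in $A\cup Z$, with $0\le g_e\le u_e^i$, at least cost $\sum_e\varphi_e(g_e)$.

For $\alpha\in\mathbb R^V$ and $e=(v,w)$, put $\eta_e=\alpha_w-\alpha_v$. Dualizing flow conservation gives

$$
D(\alpha)=r_i(\alpha_{t_i}-\alpha_{s_i})+\sum_{e\in A\cup Z}\Psi_e(\eta_e),
\qquad
\Psi_e(\eta)=\min_{z\in\{0,\dots,u^i_e\}}\big(\varphi_e(z)-\eta z\big). \tag{3}
$$

The function $\Psi_e$ is zero up to the threshold

$$
\tau_e=\min_{z\in\{1,\dots,u^i_e\}}\frac{\varphi_e(z)}{z}\in[0,\varphi_e(1)], \tag{4}
$$

and negative above it. We call $e$ *active* if $\eta_e>\tau_e$. For the penalty $\lambda_0+\lambda_1z+\lambda_2z^2$ and real $z>0$, the same formula gives the threshold $2\sqrt{\lambda_0\lambda_2}+\lambda_1$ of [14].

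Let $a_1<\dots<a_N$ be the distinct values of $\alpha$, and define the rank $\pi(v)$ by $\alpha_v=a_{\pi(v)}$. For $0\le\ell\le N$, *cut $\ell$* separates the vertices of rank at most $\ell$ from the others. An arc $e=(v,w)$ *climbs* cut $\ell$, written $e\uparrow\ell$, if $\pi(v)\le\ell<\pi(w)$.

**Lemma 2.1.** *For a feasible sub-problem, $D$ attains a maximum $L(A,i,Z)$, and a maximizer can be computed in polynomial time. Moreover:*

*(a) some feasible integer flow $g$ satisfies $\sum_e\varphi_e(g_e)\le r_iL(A,i,Z)$;*

*(b) for every maximizer $\alpha$, each cut is climbed by at most $r_i$ active arcs.*

### 2.2 Support Estimation

Let $Z_i(A)$ contain one free arc for each run in $E\setminus A$ of an optimal path of commodity $i$. The arc joins the first vertex of the run to its last. The sub-problem $(A,i,Z_i(A))$ is feasible, because it admits the flow

$$
y_e=\bar f^i_e\quad(e\in A),\qquad y_e=1\quad(e\in Z_i(A)). \tag{5}
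$$

Runs in $A$ and in $E\setminus A$ alternate along a path, so $|Z_i(A)|\le\sigma(A)+R$. The next lemma bounds the gap between the dual value and the optimal cost on $A$. The bound does not depend on $\sigma(A)$.

**Lemma 2.2.** *For every $A\subseteq E$, there is a commodity $i$ with $L(A,i,Z_i(A))\ge\bar P(A)/R$.*

Given $A$ and $\alpha$, call cut $\ell$ *thin* if

$$
\sum_{e\in A:\ e\uparrow\ell}\|\bar f_e\|_1\le M:=3R^3,
$$

and *thick* otherwise. Cuts $0$ and $N$ are always thin.

**Theorem 2.3.** *Let $A\subseteq E$, let $i$ be as in Lemma 2.2, and let $\alpha$ be any dual maximizer for $(A,i,Z_i(A))$. Let $X$ be the set of arcs of $A$ that climb at least one thin cut. Then*

$$
\bar P(X)\ge\frac{\bar P(A)}{2R}.
$$

The optimal flow that climbs a thin cut can be enumerated. Since the cuts are nested, a dynamic program can do this for all thin cuts together, however many there are.

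## 3 Algorithm

For $0<\varepsilon\le1/2$, set

$$
h=\lceil 2R\ln(R/\varepsilon)\rceil,\qquad S=R+2Mh.
$$

A *table on $A$* is a set of routings on $A$ whose boundaries are distinct and have norm at most $2S$. The operation $\mathrm{Prune}$ turns a set of routings into a table. It discards those with $\|\partial f\|_1>2S$ and keeps one cheapest routing for each remaining boundary.

### 3.1 Inner Solver along the Dual Levels

Given $A$ and $\alpha$, define for $0\le p<q\le N$

$$
\begin{aligned}
A_{pq}&=\{(v,w)\in A:\ p<\pi(v)\le q,\ \pi(w)\le q\},\\
X_{pq}&=\{(v,w)\in A:\ p<\pi(v)\le q<\pi(w)\}.
\end{aligned}
$$

Also let $A_{\le q}=\{(v,w)\in A:\pi(v)\le q\}$. Then $A_{\le0}=\emptyset$, $A_{\le N}=A$, and

$$
A_{\le q}=A_{\le p}\sqcup A_{pq}\sqcup X_{pq}. \tag{6}
$$

The inner solver combines tables on the blocks $A_{pq}$ into a table on $A$. It does not know which cuts are thin, so it tries every pair $p<q$ as consecutive thin cuts.

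> **Algorithm 1: Inner solver** $\mathrm{Sweep}(A,\alpha,(T_{pq}))$
>
> **Input:** an arc set $A$, a dual variable $\alpha$, and a table $T_{pq}$ on each $A_{pq}$.
> **Result:** a table on $A$.
>
> 1. Set $F_0=\{0\}$.
> 2. For $q=1,\dots,N$, form all sums $f+f'+x$, where $0\le p<q$, $f\in F_p$, $f'\in T_{pq}$, and $x$ is a routing on $X_{pq}$ with $\|x\|_1\le M$. Prune this set to obtain $F_q$.
> 3. Return $F_N$.

### 3.2 Improve Accuracy with an Incremental Strategy

The outer algorithm recomputes the dual variable inside each block. After $h$ rounds, little of the optimal cost remains in the blocks, and a coarse solution suffices there.

Let $\check\varphi^i_e$ be the convex envelope on $[0,u^i_e]$ of the values $\varphi_e(0),\dots,\varphi_e(u^i_e)$. For a boundary $b=(b^1,\dots,b^k)$, a *relaxed routing* on $A$ is obtained by minimizing $\sum_{e\in A}\check\varphi^i_e(g^i_e)$ subject to $\partial g^i=b^i$ and $0\le g^i_e\le u^i_e$, separately for each $i$. These are minimum-cost flow problems, and we take integer optima (Appendix E).

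> **Algorithm 2: Incremental algorithm** $\mathrm{Solve}(A,j)$
>
> **Input:** an arc set $A$ and a number of rounds $j$.
> **Result:** a table on $A$.
>
> 1. Let $T$ contain a relaxed routing on $A$ for every integer boundary $b$ with $\|b\|_1\le2S$ that admits one.
> 2. If $j\ge1$, do the following for every commodity $i$ and every multiset $Z$ of at most $2S$ free arcs such that $(A,i,Z)$ is feasible.
>    - Compute a maximizer $\alpha$ of (3).
>    - For all $0\le p<q\le N$, compute $T_{pq}=\mathrm{Solve}(A_{pq},j-1)$.
>    - Replace $T$ by $\mathrm{Prune}\big(T\cup\mathrm{Sweep}(A,\alpha,(T_{pq}))\big)$.
> 3. Return $T$.

The final output is the routing in $\mathrm{Solve}(E,h)$ whose boundary is the one required in (1).

## 4 Algorithm Analysis

The analysis follows the recursive calls that match $\bar f$. In each round, the optimal cost left in the blocks shrinks by a factor $1-1/(2R)$. The number of runs in a block grows by at most the additive amount $2M$.

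**Theorem 4.1.** *For $0<\varepsilon\le1/2$, the algorithm returns a feasible solution of (1) of cost at most $(1+\varepsilon)\mathrm{OPT}$. It is deterministic and runs in time*

$$
n^{O(R^5\log^2(R/\varepsilon))}\,|I|^{O(1)}.
$$

**Theorem 4.2.** *If all values $\varphi_e(z)$ are at most $W\ge1$, then (1) can be solved exactly in deterministic time $n^{O(R^5\log^2(nW))}$.*

**Remark 4.1.** For fixed $R$, problem (1) is therefore not APX-hard unless $\mathrm P=\mathrm{NP}$. It is not strongly NP-hard unless every problem in NP can be solved in time $2^{O(\log^3 m)}$ on inputs of length $m$. For polynomially bounded $W$, the exact algorithm stays quasi-polynomial when $R$ is polylogarithmic in $n$.

## 5 Applications

The reductions below are standard. Each gives a PTAS when the stated requirements are fixed, and an exact quasi-polynomial algorithm when the costs are also polynomially bounded integers.

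### 5.1 Edge and Vertex Connectivity

Directed SNDP is (1) with $u_e=1$ and $\varphi_e(1)=c_e$. This includes the rooted problem of [5], whose smallest open case has $R=3$.

For an undirected edge $\{v,w\}$, add vertices $a,a'$ and an arc $(a,a')$ with the cost and capacity of the edge. Add also the arcs $(v,a),(w,a),(a',v),(a',w)$, with cost zero and capacity $R$. A set of edges supports a flow of value $r_i$ exactly when the corresponding gadgets do.

For internally vertex-disjoint paths, split every original vertex $v$ into an entry $v^-$ and an exit $v^+$. Join them by an arc of cost zero and capacity one, and send commodity $i$ from $s_i^+$ to $t_i^-$. Neither transformation changes $R$.

### 5.2 Capacities and Non-convex Costs

**Fixed-charge flows.** Taking $\varphi_e(z)=c_e\mathbf 1[z\ne0]$ with general $u_e$ gives capacitated network design. The model also allows the full penalty $\lambda_{0,e}\mathbf 1[z\neq 0]+\lambda_{1,e}z+\lambda_{2,e}z^2$ with nonnegative integer coefficients.

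**Fault-tolerant flows.** In the problem of [1], arcs are safe or vulnerable, and $d$ arc-disjoint $s$–$t$ paths must remain after any one vulnerable arc fails. A 2-approximation for fixed $d$ is given there. A subgraph is feasible exactly when every $s$–$t$ cut has at least $d$ safe arcs or at least $d+1$ arcs.

Give safe arcs capacity $d+1$ and vulnerable arcs capacity $d$, and require a flow of value $d(d+1)$. A cut with $m$ arcs, of which $m'$ are safe, has capacity $dm+m'$. This is at least $d(d+1)$ exactly when $m\ge d+1$ or $m'\ge d$. So the problem is a case of (1) with $R=d(d+1)$.

**Two-terminal strong connectivity with demands.** Here one seeks $r_1$ paths from $s$ to $t$ and $r_2$ paths from $t$ to $s$, paying $c_e\max\{f^1_e,f^2_e\}$ on arc $e$. Chitnis et al. [6] solved the case $r_2=1$ in time $n^{O(r_1)}$. Taking $u_e=R$ and $\varphi_e(z)=c_ez$ covers every fixed pair $(r_1,r_2)$.

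## 6 Discussion

From Ren and Qian [14] we take the thresholded form of the dual of a fixed-charge penalty. Our method resembles theirs in the use of the duality gap to locate the support, and in the alternation between dual updates and small enumerated parts. Their analysis rests on strong duality and a strongly concave dual. Neither holds for (3), and we use none of their theorems. The counterpart of their ball estimate is Theorem 2.3, which needs only a bounded ratio between the primal and dual values.

The closest combinatorial technique is that of Traub, Vygen and Zenklusen [16], who reduce Path TSP to TSP. They obtain a laminar family from an LP dual, guess the optimal edges in sparsely crossed cuts by dynamic programming, and iterate. Earlier dynamic programs over nested cuts appear in [4, 15]. Algorithm 1 is of this type.

In [16], the interface of a sub-problem grows by a constant factor in each round, and the number of rounds is constant. Our free arcs keep the flow value of every sub-problem at most $R$, however many runs it has. The same $M$ then works in every round, so boundaries grow only additively. This is what makes Theorem 4.2 possible.

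The token game of [9] may use an arc several times. That is harmless for requirement one but destroys disjointness. Our sub-problems have disjoint arc sets, so their solutions never compete for capacity. In the special cases that they cover, the algorithms of [2, 5, 6, 9] remain faster than ours.

We do not prove that (1) can be solved exactly in polynomial time for fixed $R$. We also do not exclude weak NP-hardness for exponentially large costs. The exponents in our bounds are too large for practical use.

## 7 Conclusion

Survivable network design with bounded total requirement has a PTAS. With polynomially bounded costs, it can be solved exactly in quasi-polynomial time. Both results follow from one property of the dual problem: its level cuts expose a fixed share of the optimal cost to enumeration, and they do so again on whatever remains.

## References

[1] D. Adjiashvili, F. Hommelsheim, M. Mühlenthaler, and O. Schaudt. Fault-tolerant edge-disjoint s-t paths – beyond uniform faults. *SWAT*, 2022.

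[2] I. Bansal, J. Cheriyan, L. Grout, and S. Ibrahimpur. Algorithms for 2-connected network design and flexible Steiner trees with a constant number of terminals. *APPROX*, 2023.

[3] A. Björklund, T. Husfeldt, and N. Taslaman. Shortest cycle through specified elements. *SODA*, 2012.

[4] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, and M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM Journal on Computing*, 2007.

[5] J. Cheriyan, B. Laekhanukit, G. Naves, and A. Vetta. Approximating rooted Steiner networks. *ACM Transactions on Algorithms*, 2014.

[6] R. Chitnis, H. Esfandiari, M. Hajiaghayi, R. Khandekar, G. Kortsarz, and S. Seddighin. A tight algorithm for strongly connected Steiner subgraph on two terminals with demands. *Algorithmica*, 2017.

[7] I. Dinur and P. Manurangsi. ETH-hardness of approximating 2-CSPs and directed Steiner network. *ITCS*, 2018.

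[8] S. Dreyfus and R. Wagner. The Steiner problem in graphs. *Networks*, 1971.

[9] J. Feldman and M. Ruhl. The directed Steiner network problem is tractable for a constant number of terminals. *SIAM Journal on Computing*, 2006.

[10] A. Feldmann, A. Mukherjee, and E. J. van Leeuwen. The parameterized complexity of the survivable network design problem. *SOSA*, 2022.

[11] O. Fercoq, A. Gramfort, and J. Salmon. Mind the duality gap: safer rules for the Lasso. *ICML*, 2015.

[12] K. Jain. A factor 2 approximation algorithm for the generalized Steiner network problem. *Combinatorica*, 2001.

[13] J. Orlin. A faster strongly polynomial minimum cost flow algorithm. *Operations Research*, 1993.

[14] S. Ren and X. Qian. Dynamic incremental optimization for best subset selection. arXiv:2402.02322, 2024.

[15] V. Traub and J. Vygen. Approaching 3/2 for the s-t-path TSP. *Journal of the ACM*, 2019.

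[16] V. Traub, J. Vygen, and R. Zenklusen. Reducing path TSP to TSP. *STOC*, 2020.

---

# Appendix

Appendix A comments on the hypotheses. Appendix B proves Theorems 4.1 and 4.2 from Theorem 2.3 and the analysis of the inner solver, which are given in Appendices C and D. Appendix E proves Lemmas 2.1 and 2.2 and depends on no other appendix.

## A Additional Remarks

**Dependence on $R$.** Bounding only the number of terminals does not give a PTAS unless $\mathrm P=\mathrm{NP}$, by the APX-hardness in [5]. The exponent of $n$ must also grow with $R$ under Gap-ETH. Under that hypothesis, the directed problem with $k$ unit requirements has no constant-factor approximation in time $g(k)n^{O(1)}$ [7].

**Common arcs.** It matters that every arc is open to every commodity. If arcs can be reserved, the problem is NP-hard already for $R=2$ and costs in $\{0,1\}$.

To see this, take a 3-CNF formula with $\nu$ variables and $m$ clauses. Give each literal $m$ arcs of cost one, with all endpoints distinct. Zero-cost arcs reserved for commodity 1 force it to traverse, for each variable in turn, all $m$ arcs of one of its two literals. Zero-cost arcs reserved for commodity 2 force it to traverse, for each clause $j$ in turn, the $j$th arc of a literal in that clause. The optimum is $\nu m$ exactly when the formula is satisfiable. Our proof uses the common arc set in inequality (10).

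## B Outer Loop Analysis

Say that a table on $A$ has *error at most $\xi$* if it contains a routing with boundary $\partial\bar f_A$ and cost at most $\bar P(A)+\xi$. Merging it with another table and pruning preserves this property. Put $\theta=1-1/(2R)$.

**Lemma B.1.** *If $\sigma(A)\le S-2Mj$, then $\mathrm{Solve}(A,j)$ has error at most $R\theta^j\bar P(A)$.*

*Proof.* We use induction on $j$.

Let $j=0$. By (2), step 1 considers the boundary $\partial\bar f_A$, and $\bar f_A$ shows that this boundary is feasible. Let $g$ be the relaxed routing found for it. Inequality (11) of Appendix E and the optimality of each $g^i$ give

$$
P(g)\le\sum_i\sum_{e\in A}\varphi_e(g^i_e)
\le\sum_i r_i\sum_{e\in A}\check\varphi^i_e(g^i_e)
\le\sum_i r_i\sum_{e\in A}\varphi_e(\bar f^i_e)
\le R\bar P(A).
$$

Now let $j\ge1$, and choose $i$ by Lemma 2.2. Since $|Z_i(A)|\le\sigma(A)+R\le2S$, step 2 considers $(A,i,Z_i(A))$ and computes a maximizer $\alpha$ for it. Let $0=\ell_0<\dots<\ell_m=N$ be all the thin cuts, and put $B_a=A_{\ell_{a-1}\ell_a}$.

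An arc whose tail has rank in $(\ell_{a-1},\ell_a]$ climbs some thin cut if and only if it climbs $\ell_a$. Thus $B_1,\dots,B_m$ partition $A\setminus X$, where $X$ is the set in Theorem 2.3. That theorem gives

$$
\sum_a\bar P(B_a)\le\theta\bar P(A).
$$

By Lemma D.1, $\sigma(B_a)\le\sigma(A)+2M\le S-2M(j-1)$. By induction, the table computed for $B_a$ has error at most $R\theta^{j-1}\bar P(B_a)$. By Lemma D.2, the sweep then has error at most

$$
R\theta^{j-1}\sum_a\bar P(B_a)\le R\theta^j\bar P(A).
$$

The same bound holds for the returned table. ∎

*Proof of Theorem 4.1.* We have $\sigma(E)=R=S-2Mh$, and $\partial\bar f$ is the boundary required in (1). By Lemma B.1, the output exists, is feasible, and costs at most $(1+R\theta^h)\mathrm{OPT}$. Moreover, $R\theta^h\le Re^{-h/(2R)}\le\varepsilon$.

For the running time, one call enumerates:

- at most $(2n^2+1)^{2S}$ boundaries, which also bounds the size of every table;
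- at most $n(n^2+1)^{2S}$ pairs $(i,Z)$;
- for each of these, at most $n^2$ pairs $(p,q)$;
- for each $(p,q)$, at most $(n^2+1)^M$ routings $x$.

As $M\le S$, a call makes $n^{O(S)}$ recursive calls and spends time $n^{O(S)}|I|^{O(1)}$ outside them. Every call uses the original costs, so bit lengths do not grow with the depth. The depth is $h$, and $Sh=O(R^5\log^2(R/\varepsilon))$. ∎

*Proof of Theorem 4.2.* We have $\mathrm{OPT}\le nW$. With $\varepsilon=1/(2nW)$, the output costs at most $\mathrm{OPT}+1/2$. Costs are integers, so it is optimal. Finally, $\log(R/\varepsilon)=O(\log(nW))$, and $|I|$ is polynomial in $n$ and $\log(2W)$. ∎

## C Proof of Theorem 2.3

We distribute the dual value over the cuts and bound the thin and thick cuts separately. Write $Z=Z_i(A)$. For $1\le\ell<N$, put

$$
\delta_\ell=a_{\ell+1}-a_\ell,\qquad
\chi_\ell=\mathbf 1[\pi(t_i)>\ell]-\mathbf 1[\pi(s_i)>\ell].
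$$

All sums over cuts below are restricted to this range of $\ell$. By telescoping,

$$
\sum_\ell\delta_\ell\chi_\ell=\alpha_{t_i}-\alpha_{s_i},
\qquad
\sum_{\ell:\ e\uparrow\ell}\delta_\ell=\max\{\eta_e,0\}. \tag{7}
$$

Every climbing arc has $\eta_e>0$, so we can define

$$
\gamma_\ell=r_i\chi_\ell+\sum_{e\in A\cup Z:\ e\uparrow\ell}\frac{\Psi_e(\eta_e)}{\eta_e}.
$$

Since $\Psi_e\le0$, we have $\gamma_\ell\le R$. Since $\Psi_e(\eta)=0$ for $\eta\le0$, equation (7) and Lemma 2.2 give

$$
\sum_\ell\delta_\ell\gamma_\ell=D(\alpha)\ge\frac{\bar P(A)}{R}. \tag{8}
$$

**Thin cuts.** Let $y$ be the flow (5). Its net flow into $\{v:\pi(v)>\ell\}$ is $r_i\chi_\ell$, so $r_i\chi_\ell\le\sum_{e\uparrow\ell}y_e$. By (3), $\Psi_e(\eta_e)\le\varphi_e(y_e)-\eta_ey_e$. Free arcs cost nothing, so these two inequalities give

$$
\gamma_\ell\le\sum_{e\in A:\ e\uparrow\ell}\frac{\varphi_e(\bar f^i_e)}{\eta_e}.
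$$

Multiply by $\delta_\ell$ and sum over the thin cuts. Only arcs of $X$ appear, and by (7) each receives total weight at most $\eta_e$. Hence

$$
\sum_{\ell\text{ thin}}\delta_\ell\gamma_\ell\le\sum_{e\in X}\varphi_e(\bar f^i_e)\le\bar P(X). \tag{9}
$$

**Thick cuts.** By Lemma 2.1(b), active arcs contribute at most $r_iR\le R^3$ to $\sum_{e\in A:\,e\uparrow\ell}\|\bar f_e\|_1$. At a thick cut, the inactive arcs therefore contribute at least $2R^3$.

If $e\in A$ is inactive and is used by any commodity in $\bar f$, then (4) and monotonicity give

$$
\eta_e\le\tau_e\le\varphi_e(1)\le\bar P(\{e\}). \tag{10}
$$

Using (7) and $\|\bar f_e\|_1\le R$, we obtain

$$
2R^3\sum_{\ell\text{ thick}}\delta_\ell
\le\sum_{e\in A\text{ inactive}}\|\bar f_e\|_1\max\{\eta_e,0\}
\le R\bar P(A).
$$

As $\gamma_\ell\le R$, the thick cuts contribute at most $\bar P(A)/(2R)$ to the sum in (8). Together with (9), this yields

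$$
\frac{\bar P(A)}R\le\bar P(X)+\frac{\bar P(A)}{2R},
$$

which proves the theorem. ∎

## D Inner Algorithm Analysis

Throughout this appendix, $A$ and $\alpha$ are arbitrary. Call an occurrence of an arc of $A$ on an optimal path a *traversal*. A cut is thin exactly when at most $M$ traversals climb it.

**Lemma D.1.** *If $p<q$ are thin cuts, then $\sigma(A_{\le q})\le\sigma(A)+M$ and $\sigma(A_{pq})\le\sigma(A)+2M$.*

*Proof.* Fix a run in $A$, and consider the runs in $A_{\le q}$ that it contains. Each of them except the last is followed by an arc of $A$ whose tail has rank above $q$. Its own final arc therefore climbs $q$. Summing over the runs in $A$ proves the first bound.

For the second bound, take two consecutive runs in $A_{pq}$ inside one run in $A$. Let $w$ be the last vertex of the first, so that $\pi(w)\le q$. The next arc leaves $w$ and belongs to $A\setminus A_{pq}$. There are two cases.

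- If $\pi(w)>p$, the head of that arc has rank above $q$, so the arc climbs $q$.
- If $\pi(w)\le p$, some arc between the two runs climbs $p$, because the second run starts at rank above $p$.

Thus every such gap contains a traversal that climbs $p$ or $q$. Different gaps contain different traversals, so there are at most $2M$ gaps in total. ∎

**Lemma D.2.** *Suppose that $\sigma(A)+2M\le S$. Let $0=\ell_0<\dots<\ell_m=N$ be thin cuts, and let $T_{\ell_{a-1}\ell_a}$ have error at most $\xi_a$ for each $a$. Then Algorithm 1 returns a table on $A$ with error at most $\sum_a\xi_a$.*

*Proof.* By (6), the three terms of each sum in step 2 have disjoint supports. The sum is therefore a routing on $A_{\le q}$, and both costs and boundaries add.

We show by induction that $F_{\ell_a}$, as a table on $A_{\le\ell_a}$, has error at most $\xi_1+\dots+\xi_a$. This is clear for $a=0$.

For $a\ge1$, put $p=\ell_{a-1}$ and $q=\ell_a$. Take $f\in F_p$ from the induction hypothesis and $f'\in T_{pq}$ from the assumption, and let $x=\bar f_{X_{pq}}$. All arcs of $X_{pq}$ climb the thin cut $q$, so $\|x\|_1\le M$. Hence step 2 forms $f+f'+x$.

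This routing has boundary $\partial\bar f_{A_{\le q}}$ and cost at most $\bar P(A_{\le q})+\xi_1+\dots+\xi_a$. By (2) and Lemma D.1, the boundary has norm at most $2S$. So pruning keeps a routing with the same boundary and no greater cost. Taking $a=m$ completes the proof. ∎

## E Duality

### E.1 Dual Problem

The envelope $\check\varphi^i_e$ is nonnegative, convex and piecewise linear, with integer breakpoints and $\check\varphi^i_e(0)=0$. For every integer $z\in[0,u^i_e]$,

$$
\check\varphi^i_e(z)\le\varphi_e(z)\le r_i\,\check\varphi^i_e(z). \tag{11}
$$

Only the second inequality for $z\ge1$ needs proof. Consider the affine function $x\mapsto\varphi_e(z)(x-z+1)/r_i$. It is nonpositive for $x\le z-1$. For integers $z\le x\le u_e^i\le r_i$, it is at most $\varphi_e(z)\le\varphi_e(x)$. It therefore lies below the envelope, and evaluating at $x=z$ gives (11).

Replace each arc $e$ by $u^i_e$ parallel arcs of capacity one whose costs are the successive slopes of $\check\varphi^i_e$. Minimizing $\sum_e\check\varphi^i_e(g_e)$ under an integer boundary then becomes a linear minimum-cost flow problem. If such a problem is feasible, it has an integer optimum and optimal dual potentials of equal value. Feasibility can be tested, and both optima computed, in polynomial time [13].

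*Proof of Lemma 2.1.* The Lagrangian dual of this flow problem on $A\cup Z$ is (3), because

$$
\min_{z\in[0,u^i_e]}\big(\check\varphi^i_e(z)-\eta z\big)=\Psi_e(\eta).
$$

So $L=L(A,i,Z)$ is attained, a maximizer is computable, and some feasible integer flow $g$ has $\sum_e\check\varphi^i_e(g_e)=L$. Part (a) follows from (11).

Let $\alpha$ be any maximizer. Flow conservation gives $\sum_e\eta_eg_e=r_i(\alpha_{t_i}-\alpha_{s_i})$, so

$$
0=L-D(\alpha)=\sum_{e\in A\cup Z}\big(\check\varphi^i_e(g_e)-\eta_eg_e-\Psi_e(\eta_e)\big).
$$

Every term is nonnegative, and hence every term is zero. If $e$ is active, then $\Psi_e(\eta_e)<0$, which forces $g_e\ge1$. If $\eta_e<0$, then $\Psi_e(\eta_e)=0$, which forces $g_e=0$.

Thus $g$ crosses no cut downward, and its total flow on the arcs climbing a cut is at most $r_i$. Each active arc carries at least one unit, which proves (b). ∎

### E.2 Analysis of the Duality Gap

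*Proof of Lemma 2.2.* For each $i$, put $L_i=L(A,i,Z_i(A))$, and let $g^i$ be the flow given by Lemma 2.1(a). Define $f^i=g^i$ on $A$. On $E\setminus A$, let $f^i$ be the sum of those runs whose free arcs carry flow in $g^i$.

Replacing a free arc by its run does not change the boundary. Each free arc is used at most once, so $f^i\le\bar f^i$ on $E\setminus A$. Therefore $f=(f^1,\dots,f^k)$ is feasible for (1). By optimality of $\bar f$ and monotonicity of the costs,

$$
\bar P(A)+\bar P(E\setminus A)\le P(f)
\le\sum_i\sum_{e\in A}\varphi_e(g^i_e)+\bar P(E\setminus A).
$$

It follows that $\bar P(A)\le\sum_ir_iL_i\le R\max_iL_i$. ∎
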